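# The Optimal Error of First-Order Methods for Quantile Matrix Factorization under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the restricted isometry property (RIP) and Gaussian noise, logarithmically many gradient steps recover a $d\times d$ matrix of fixed rank with the optimal error $O(\sqrt d)$. Quantile Matrix Factorization (QMF) and its Nesterov smoothing aim to extend such guarantees to skewed and heavy-tailed noise. We determine how far this is possible. Consider $p=d^{\pi}$ measurements, $1<\pi<2$, that satisfy the RIP and have operator norms of the same order as Gaussian measurements. Let the signal be polynomially bounded, and let the noise be i.i.d. with a known density of bounded variation and tail index $\nu\in(0,2)$. We show that an inefficient quantile estimator still has error $O(\sqrt d)$. In contrast, among all algorithms that apply the measurement operator and its adjoint $d^{o(1)}$ times, the best worst-case error is
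$$\sqrt d\,(d^2/p)^{1/\nu-1/2}\,d^{o(1)}.$$
Projected gradient descent on the smoothed check loss attains this error in $O(\log d)$ steps. The lower bound is unconditional and allows unlimited computation between steps. We also prove that approximating the global minimizer of QMF under the RIP can require $\Omega(d/\sqrt p)$ steps, and we give a matching error bound for low-degree polynomial tests.

## 1 INTRODUCTION

Matrix Factorization (MF) estimates a matrix $M^*\in\mathbb R^{m\times n}$ of rank at most $r$ by fitting a product $U^\top V$ to observations $b_i=\langle A_i,M^*\rangle+\epsilon_i$, $i=1,\dots,p$. Write $d=\max(m,n)$. The theory of least squares MF rests on one deterministic hypothesis, the RIP. Under the RIP, simple iterations converge linearly (Jain et al., 2010; Tu et al., 2016), and the minimax error under standard Gaussian noise has order $\sqrt{rd}$ (Candès & Plan, 2011).

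For skewed or heavy-tailed data, QMF replaces the square loss by the check loss. Liu et al. (2023) smooth this loss by the method of Nesterov (2005), and state that the resulting algorithm converges linearly to the global optimum under the RIP alone. Their experiments include Cauchy noise. Other guarantees for the check loss use much more than the RIP, usually Gaussian measurements. This leads to a basic question: does the RIP make robust recovery as easy as least squares?

In this paper, we show that the answer is yes statistically and no computationally. Besides the RIP, we assume only that the measurements are *flat*, meaning that each $A_i$ has small operator norm. Our contributions are as follows.

First, we give a quantile estimator with error $O(\sqrt{rd})$. When $\|A_i\|=O(\sqrt{d/p})$, it needs only $p\gtrsim rd\log^4(2pd)$. The noise variables must be independent and have positive density near the target quantile, but they may be skewed, heteroscedastic and without moments. The estimator is not computationally efficient.

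Second, we find the optimal error of fast first-order methods, up to a factor $d^{o(1)}$. The setting is fixed rank, a polynomially bounded signal, $p=d^\pi$ with $1<\pi<2$, and a known power-law noise density of bounded variation with index $\nu<2$. The optimal error exceeds $\sqrt d$ by the factor $(d^2/p)^{1/\nu-1/2}$. For Cauchy noise and nearly linear sample size, it is nearly $d$. Nesterov's smoothing attains it if the smoothing parameter is decreased to about $(d^2/p)^{1/\nu}$ times the noise scale and then held there.

Third, we show that in the worst case over flat RIP operators, $o(d/\sqrt p)$ first-order steps get essentially no closer to the global minimizer of QMF than the zero matrix is. Hence no smoothing, momentum or first-order initialization gives linear convergence at a dimension-free rate under the RIP.

## 2 RELATED WORK

Li et al. (2020), Charisopoulos et al. (2021) and Tong et al. (2021) prove linear convergence for $L_1$ matrix recovery under mixed-norm conditions such as the $\ell_1/\ell_2$-RIP. Shen et al. (2023) obtain linear convergence and the optimal statistical error for the check loss, with Gaussian measurements, a warm start and $1+\varepsilon$ noise moments. These hypotheses force each low-rank matrix to influence a constant fraction of the observations. Standard RIP ensembles, such as the Pauli measurements of Liu (2011), are flat but do not have this property.

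For deterministic designs, the closest results concern sparse regression. Belloni & Chernozhukov (2011) assume a restricted nonlinearity condition, Sun et al. (2020) need a sample size quadratic in the sparsity, and d'Orsi et al. (2021) assume that the design is well spread. Chen & d'Orsi (2022) ask whether the need for spreadness is statistical or computational. They construct designs on which recovery is impossible, and give low-degree evidence that spreadness is hard to certify. For our designs recovery is possible, and the lower bounds apply to recovery itself. Chen (2015) gives a related conditional barrier for robust PCA, based on planted clique.

Simchowitz et al. (2018) prove matrix–vector query lower bounds for PCA using truncated likelihood ratios, and our lower bound builds on that idea. Celentano et al. (2020) characterize first-order methods for i.i.d. Gaussian designs, with row-wise updates and a fixed number of steps. Our hard instance is a hidden-direction model in the spirit of Diakonikolas et al. (2017). Most of its rows carry a negative spike, as in Bandeira et al. (2020) and Kelner et al. (2024). The low-degree calculation follows Kunisky et al. (2019) and Mao & Wein (2021).

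Our algorithm is singular value projection (SVP; Jain et al., 2010) with a decreasing smoothing parameter. Matching this parameter to the largest signal entry appears in d'Orsi et al. (2021). Our inefficient estimator is a weighted relative of regression depth (Rousseeuw & Hubert, 1999). Both analyses use the chaining argument of Rudelson & Vershynin (2008) and Liu (2011).

## 3 PROBLEM FORMULATION

Let $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le p}$ and $\mathcal A^*(z)=\sum_i z_iA_i$. We observe
$$b=\mathcal A(M^*)+\epsilon,\qquad \operatorname{rank}(M^*)\le r, \tag{3.1}$$
where $\mathcal A$ and $M^*$ are deterministic and the $\epsilon_i$ are independent. With $\rho_\tau(x)=|x|/2+(\tau-1/2)x$, the QMF problem for $M=U^\top V$ is
$$\min_{\operatorname{rank}(M)\le r}\ \sum_{i=1}^p\rho_\tau(b_i-\langle A_i,M\rangle). \tag{3.2}$$

Throughout, $d\ge2$, $N=rd$ and $L=\log(2pd)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The positive constants $c,C$ may change from line to line.

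**DEFINITION 1.** *The operator $\mathcal A$ has the RIP if*
$$\big|\,\|\mathcal A(M)\|^2-\|M\|_F^2\,\big|\le \|M\|_F^2/25\quad\text{whenever }\operatorname{rank}(M)\le 6r.$$
*It is $h$-flat if $r\|A_i\|^2\le h$ for all $i$. It is admissible if it has the RIP and $\|A_i\|\le3\sqrt{d/p}$ for all $i$.*

The RIP order and constant are those of Liu et al. (2023). An admissible operator is $h$-flat with $h=9N/p$. Flatness prevents a low-rank matrix from being seen by only a few observations, all of which could be outliers.

**DEFINITION 2.** *A first-order method with $T$ calls is a possibly randomized algorithm that receives $b$, makes at most $T$ adaptive queries of the form $X\mapsto\mathcal A(X)$ or $z\mapsto\mathcal A^*(z)$, and outputs a matrix $\hat M$. The answers are exact. The algorithm may know the noise law and use unlimited computation.*

A gradient or subgradient of any loss of the residuals costs two calls, whether it is taken in $M$, $U$ or $V$. The class therefore contains SVP, subgradient and proximal gradient methods, and the alternating momentum algorithm of Liu et al. (2023).

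We use two separate noise conditions. Let $[x]_\delta$ denote $x$ clipped to $[-\delta,\delta]$.

**(Q)** For all $i$, $\mathbb P(\epsilon_i\le0)=\tau$. For $0<x\le\sigma$, both $\mathbb P(0<\epsilon_i\le x)$ and $\mathbb P(-x<\epsilon_i\le0)$ are at least $\alpha x/\sigma$.

**(T)** For some $\nu\in(0,2)$, $\mathbb P(|\epsilon_i|>x)\le(\sigma/x)^\nu$ for all $i$ and $x>0$. For each $\delta>0$, $\mathbb E[\epsilon_i]_\delta$ does not depend on $i$.

The last requirement holds if the $\epsilon_i$ are symmetric or identically distributed.

## 4 NESTEROV'S SMOOTHING AND THE CHOICE OF ITS PARAMETERS

The smoothed check loss is
$$\rho_{\delta,\tau}(x)=\tfrac12\psi_\delta(|x|)+(\tau-\tfrac12)x,\qquad 
\psi_\delta(x)=\begin{cases}x^2/(2\delta),&x\le\delta,\\ x-\delta/2,&x>\delta.\end{cases} \tag{4.3}$$
Substituting it in (3.2) gives Nesterov-smoothed QMF (NsQMF). We have $\rho_\tau-\delta/4\le\rho_{\delta,\tau}\le\rho_\tau$ and $2\delta\rho_{\delta,\tau}'(x)=[x]_\delta+(2\tau-1)\delta$.

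Smoothing creates a bias when the noise is skewed. Under (T), we remove it by using the level
$$\tau_\delta=\frac12-\frac{\mathbb E[\epsilon_1]_\delta}{2\delta}. \tag{4.4}$$
For symmetric noise $\tau_\delta=1/2$. For skewed noise, computing $\tau_\delta$ requires knowledge of the noise law.

**PROPOSITION 1.** *Under (T), the variables $\xi_i=2\delta\rho'_{\delta,\tau_\delta}(\epsilon_i)$ are centered, and they satisfy $|\xi_i|\le2\delta$ and $\mathbb E\xi_i^2\le 2\sigma^\nu\delta^{2-\nu}/(2-\nu)$.*

*Proof.* We have $\xi_i=[\epsilon_i]_\delta-\mathbb E[\epsilon_i]_\delta$ and $\mathbb E[\epsilon_i]_\delta^2\le\int_0^\delta2x(\sigma/x)^\nu dx$. ∎

This variance suggests an error of about $(NL\sigma^\nu\delta^{2-\nu})^{1/2}$. An error of that size can move a single residual by about $\sqrt h$ times as much. To keep such moves within the quadratic part of the loss, we stop decreasing $\delta$ at
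$$\delta_*=\sigma\,(C_1hNL)^{1/\nu}, \tag{4.5}$$
where $C_1$ is a sufficiently large constant depending only on $\nu$.

## 5 ALGORITHM

Let $\mathcal P_r$ denote a best rank-$r$ approximation in Frobenius norm.

**ALGORITHM 5.1.** SVP with decreasing smoothing

1. Input $b$, $\mathcal A$, $r$, $h$, $\delta_*$, the levels $\tau_\delta$, and a bound $\bar R\ge\|M^*\|_F$.
2. Set $M_0=0$, $\delta_0=\max(\delta_*,3\sqrt h\,\bar R)$ and $k_*=\lceil\log_2(\delta_0/\delta_*)\rceil$.
3. For $k=0,\dots,k_*-1$, with $\delta=\delta_k$, set
$$M_{k+1}=\mathcal P_r\Big(M_k+2\delta\sum_i\rho'_{\delta,\tau_\delta}(b_i-\langle A_i,M_k\rangle)A_i\Big),\qquad \delta_{k+1}=\max(\delta_k/2,\delta_*).$$
4. Output $M_{k_*}$.

The algorithm makes $2k_*$ calls. We compare it with an estimator that has full access to $\mathcal A$. Put
$$\mathcal K=\{\mathcal A(W):\operatorname{rank}(W)\le2r,\ \|W\|_F\le1\},\qquad \kappa=\sqrt{N/h}\,/L^2,$$
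and let $z_i(M)=\mathbf 1\{b_i\le\langle A_i,M\rangle\}-\tau$ be the quantile scores. Define
$$\tilde M\in\mathop{\arg\min}_{\operatorname{rank}(M)\le r}\mathcal D(M),\qquad 
\mathcal D(M)=\sup_{v\in\mathcal K}\Big|\sum_iz_i(M)\,(v_i+\kappa v_i|v_i|)\Big|. \tag{5.6}$$
The minimum exists because $\mathcal D$ takes finitely many values. The linear term is the usual quantile estimating equation. The quadratic term detects errors that are concentrated on few observations.

## 6 OPTIMALITY AND CONVERGENCE

We begin with the guarantee for the algorithm.

**THEOREM 6.1.** *Assume (T). Let $\mathcal A$ have the RIP and be $h$-flat, where $1/N\le h\le c/L^4$. With probability at least $1-(k_*+1)d^{-10}$, Algorithm 5.1 satisfies $\|M_k-M^*\|_F\le\delta_k/(3\sqrt h)$ for all $k\le k_*$. In particular,*
$$\|M_{k_*}-M^*\|_F\le C\sigma\sqrt{NL}\,(hNL)^{1/\nu-1/2}.$$
*The constants depend only on $\nu$.*

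Our main result is a lower bound for all first-order methods. For a positive density $f$, let $f_B$ be its convolution with the uniform density on $[-B,B]$, and define
$$\chi_f(B)=\int f_B^2/f\ \ge1.$$
This quantity is small when observations shifted by up to $B$ resemble outliers of the noise.

**THEOREM 6.2.** *Fix $r$ and let $m=n=d\to\infty$. Let $p$, $T\ge1$, $1\le B\le d^{O(1)}$ and a positive density $f$ depend on $d$. Assume that $f$ has total variation $O(1)$, and that*
$$p/d\to\infty,\qquad p\,T^2\chi_f(B)=o(d^2). \tag{6.7}$$
*For every first-order method with $T$ calls, there are an admissible $\mathcal A$ and a rank-one $M^*$ with $B\sqrt{p/d}\le\|M^*\|_F\le B\sqrt p$ such that, under i.i.d. noise with density $f$,*
$$\|\hat M-M^*\|_F\ge(1-o(1))\,\|M^*\|_F\quad\text{with probability }1-o(1).$$

The next theorem shows that this failure is not due to a lack of information in $(\mathcal A,b)$.

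**THEOREM 6.3.** *Assume (Q). Let $\mathcal A$ have the RIP and be $h$-flat, where $h\le c\alpha^2/L^4$. With probability at least $1-6d^{-10}$,*
$$\|\tilde M-M^*\|_F\le C\sigma\sqrt{rd}/\alpha.$$
*The constants are absolute.*

Together, the three theorems give the first-order rate and the gap.

**COROLLARY 6.4.** *Fix $r$, $\pi\in(1,2)$, $\nu\in(0,2)$, and a known density $f$ of bounded variation with*
$$c_1(1+|x|)^{-1-\nu}\le f(x)\le c_2(1+|x|)^{-1-\nu}.$$
*Let $m=n=d\to\infty$ and $p=\lceil d^\pi\rceil$. Consider all instances with $\mathcal A$ admissible, $\|M^*\|_F\le d^{1+1/\nu}$, and i.i.d. noise with density $f$. Put $\mathcal E=\sqrt d\,(d^2/p)^{1/\nu-1/2}$. Each of the following holds with probability $1-o(1)$.*

*(a) On any instance, $\tilde M$ has error $O(\sqrt d)$.*

*(b) On any instance, Algorithm 5.1 makes $O(\log d)$ calls and has error $O(\mathcal E\log^{1/\nu}d)$.*

*(c) Any first-order method with $1\le T\le d/\sqrt{p\log d}$ calls has, on some instance, error at least $\frac12\mathcal E\,(T^2\log d)^{-1/\nu}$.*

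*Proof.* Conditions (Q) and (T) hold with constant parameters and $\tau=\mathbb P(\epsilon_1\le0)$. Parts (a) and (b) follow by taking $h=9N/p$.

For $B\ge1$, we have $f_B\le1/(2B)$ everywhere and $f_B\le Cf$ outside $[-2B,2B]$. Hence $\chi_f(B)\le CB^\nu$. Part (c) is Theorem 6.2 with $B^\nu=d^2/(pT^2\log d)$. ∎

Thus improving on the smoothed method by a fixed power of $d$ requires polynomially many calls. The exponent of the gap vanishes as $\nu\uparrow2$ or $\pi\uparrow2$.

The same construction applies to QMF as an optimization problem.

**THEOREM 6.5.** *Fix $r$ and $\tau\in(0,1)$. Let $m=n=d\to\infty$, $p/d\to\infty$ and $1\le T=o(d/\sqrt p)$. For every first-order method with $T$ calls, there are an admissible $\mathcal A$ and data $b$ with the following property. With probability $1-o(1)$, every global minimizer $M_{\rm opt}$ of QMF, or of NsQMF with $\delta\le1$, is nonzero and satisfies*
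$$\|\hat M-M_{\rm opt}\|_F\ge(1-o(1))\,\|M_{\rm opt}\|_F.$$

The data in the proof follow (3.1) with i.i.d. noise containing 1% gross outliers. For $r=1$, the initialization guarantee in Theorem 6.3 of Liu et al. (2023) would give relative error below $1/2$ after a constant number of calls. It therefore cannot hold for general noisy data, whether its target is $M^*$ or $M_{\rm opt}$. Our results do not address the noiseless case.

Finally, we consider procedures that can read the entries of $\mathcal A$.

**THEOREM 6.6.** *Make the assumptions of Theorem 6.2 with a degree $D$ in place of $T$. There are two distributions $P_0,P_1$ over instances of (3.1), both with i.i.d. noise of density $f$, with the following properties. Under both, $\mathcal A$ is admissible with probability $1-o(1)$. Under $P_0$, $M^*=0$. Under $P_1$, $M^*$ has rank one and $\|M^*\|_F\ge B\sqrt{p/d}$. Moreover,*
$$|\mathbb E_1\Psi-\mathbb E_0\Psi|\le o(1)\sqrt{\operatorname{Var}_0\Psi}$$
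*uniformly over all $\Psi\in L^2(P_0)$ that are polynomials of degree at most $D$ in the entries of $\mathcal A$, with coefficients depending arbitrarily on $b$.*

An estimator with error below $\frac12B\sqrt{p/d}$ would distinguish $P_0$ from $P_1$. Theorem 6.6 is therefore evidence that the rate $\mathcal E$ is also the limit for polynomial-time algorithms. It does not prove this, and low-degree predictions can fail (Jia & Vijayaraghavan, 2026).

## 7 PROOFS OF THE UPPER BOUNDS

In this section $\mathcal A$ has the RIP and is $h$-flat. Put $\lambda=\sqrt{2h}$. The matrices $W$ defining $\mathcal K$ have nuclear norm at most $\sqrt{2r}$, so $\|v\|_\infty\le\lambda$ for $v\in\mathcal K$.

### 7.1 Uniform Concentration

**LEMMA 7.1.** *For $0<x\le\lambda$, the set $\mathcal K$ is covered by $\exp(ChL^2/x^2)$ balls of $\ell_\infty$-radius $x$.*

*Proof.* We use matrix multiplicative weights, as in Aaronson et al. (2018). Let $F_i$ be the matrix $\sqrt{r/h}\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix}$ with one zero row and column appended. Then $\|F_i\|\le1$.

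Take $v=\mathcal A(W)\in\mathcal K$, with singular value decomposition $W=\sum_j\sigma_jx_jy_j^\top$. Form a matrix $Z$ by putting weight $\sigma_j/\sqrt{2r}$ on the projector onto $(x_j,y_j,0)/\sqrt2$, and the remaining weight on the last coordinate. Then $Z\succeq0$, $\operatorname{tr}Z=1$ and $v_i=\lambda\operatorname{tr}(F_iZ)$.

Let $\varepsilon=x/\lambda$, $S_0=0$ and $Z_j=e^{S_j}/\operatorname{tr}e^{S_j}$. While some index and sign satisfy $\pm\operatorname{tr}F_i(Z-Z_j)>\varepsilon$, set $S_{j+1}=S_j\pm\varepsilon F_i/2$. The potential $\log\operatorname{tr}e^{S_j}-\operatorname{tr}(S_jZ)$ is nonnegative and starts at $\log(m+n+1)$. By the Golden–Thompson inequality and $e^y\le1+y+y^2$ for $|y|\le1$, its increment is at most
$$\pm\tfrac\varepsilon2\operatorname{tr}F_i(Z_j-Z)+\varepsilon^2/4\le-\varepsilon^2/4.$$
The process therefore stops within $CL/\varepsilon^2$ steps. There are at most $(2p+1)^{CL/\varepsilon^2}$ possible final states, and they give the cover. ∎

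**LEMMA 7.2.** *There is an absolute constant $C_0$ such that each of the following holds with probability at least $1-d^{-10}$.*

*(a) If the $\zeta_i\in[-1,1]$ are independent and centered, and $\phi$ is 1-Lipschitz with $\phi(0)=0$, then*
$$\sup_{v\in\mathcal K}\Big|\sum_i\zeta_i\phi(v_i)^2\Big|\le C_0\sqrt h\,L^2.$$

*(b) If the $g_i$ are independent random 1-Lipschitz functions with $g_i(0)=0$, then*
$$\sup_{v\in\mathcal K}\Big|\sum_i\big(g_i(v_i)-\mathbb Eg_i(v_i)\big)\Big|\le C_0\sqrt N.$$

*Proof.* We use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). If a process has sub-Gaussian increments for a metric with covering numbers $\mathcal N(x)$, then with probability at least $1-2e^{-s^2}$ its oscillation is at most $C(\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx+s\cdot\text{diameter})$. Both processes here vanish at $v=0$.

For (a), we have $\|\phi(v)^2-\phi(v')^2\|\le(\|v\|+\|v'\|)\|v-v'\|_\infty\le3\|v-v'\|_\infty$. By Hoeffding's inequality, the increments are sub-Gaussian for the $\ell_\infty$ metric. Use Lemma 7.1 for $x\ge\lambda/p$, and $\log\mathcal N(x)\le p\log(C\lambda/x)$ for smaller $x$. The entropy integral is then at most $C\sqrt hL^2$, and the diameter is at most $2\lambda$.

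For (b), Hoeffding's inequality and the RIP give sub-Gaussian increments for $\|W-W'\|_F$. In this metric $\log\mathcal N(x)\le CN\log(C/x)$ (Candès & Plan, 2011, Lemma 3.1). In both cases take $s=C\sqrt{\log d}$. ∎

### 7.2 Proof of Theorem 6.1

Let $O=\{i:|\epsilon_i|>\delta_*/2\}$. For $C_1$ large and $c$ small, Lemma 7.2(a) gives
$$\sup_{v\in\mathcal K}\sum_{i\in O}v_i^2\le\tfrac{26}{25}(2\sigma/\delta_*)^\nu+C_0\sqrt hL^2\le\tfrac2{25}. \tag{7.8}$$

For a unit vector $x$, the RIP gives $x^\top(\sum_iA_iA_i^\top)x=\sum_j\|\mathcal A(xe_j^\top)\|^2\le2d$. The same bound holds for $\sum_iA_i^\top A_i$. Let $\xi$ be as in Proposition 1 with $\delta=\delta_k$. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-d^{-10}$,
$$2\sqrt{2r}\,\|\mathcal A^*(\xi)\|\le C\sqrt{NL\sigma^\nu\delta_k^{2-\nu}}+C\delta_k\sqrt h\,L\le\frac{\delta_k}{12\sqrt h}. \tag{7.9}$$
The last step uses $\delta_k\ge\delta_*$ and $h\le c/L^4$. Assume (7.8), and (7.9) for all $k<k_*$.

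Put $\Delta_k=M_k-M^*$. The bound $\|\Delta_k\|_F\le\delta_k/(3\sqrt h)$ holds for $k=0$. Suppose it holds for $k$, and let $v=\mathcal A(\Delta_k)$. Then $\|v\|_\infty\le\delta_k/2$, so
$$[\epsilon_i-v_i]_{\delta_k}=[\epsilon_i]_{\delta_k}-v_i+e_i,\qquad |e_i|\le|v_i|\mathbf 1\{i\in O\}.$$
It follows that $M_{k+1}=\mathcal P_r(M^*+E)$, where
$$E=(I-\mathcal A^*\mathcal A)\Delta_k+\mathcal A^*(e)+\mathcal A^*(\xi).$$

Since $M_{k+1}$ is at least as close to $M^*+E$ as $M^*$ is, we have $\|\Delta_{k+1}\|_F^2\le2\langle E,\Delta_{k+1}\rangle$. Bound the first term of $E$ by the RIP and polarization, the second by Cauchy–Schwarz and (7.8), and the third by (7.9). This gives
$$\|\Delta_{k+1}\|_F\le2\big(\tfrac1{25}+\tfrac2{25}\big)\|\Delta_k\|_F+\frac{\delta_k}{12\sqrt h}\le\frac{\delta_k}{6\sqrt h}\le\frac{\delta_{k+1}}{3\sqrt h}.$$
The final bound follows from $\delta_{k_*}=\delta_*$. ∎

### 7.3 Proof of Theorem 6.3

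By scaling, assume $\sigma=1$. The scores $z_i(M^*)$ are independent and centered, and $x|x|=x_+^2-(-x)_+^2$. Three applications of Lemma 7.2 give
$$\mathcal D(\tilde M)\le\mathcal D(M^*)\le3C_0\sqrt N.$$

Put $R_0=40C_0\sqrt N/\alpha$. The assumption on $h$ ensures $R_0\le\kappa$. Let $I_i(x)=|\mathbf 1\{\epsilon_i\le x\}-\mathbf 1\{\epsilon_i\le0\}|$. This function is nondecreasing in $|x|$ on each half-line, and (Q) gives $\mathbb EI_i(x)\ge\alpha\min(|x|,1)$. Define the nonnegative functions
$$g_i(x)=\Big|\int_0^xI_i(R_0y)\,dy\Big|,\qquad \bar g_i(x)=I_i(1)(x-R_0^{-1})_+^2+I_i(-1)(-x-R_0^{-1})_+^2.$$
They satisfy $g_i(x)\le|x|I_i(R_0x)$ and $\bar g_i(x)\le x^2I_i(R_0x)$.

If $|x|\le2/R_0$, then $\mathbb Eg_i(x)\ge\alpha R_0x^2/4$. Otherwise $\mathbb E\bar g_i(x)\ge\alpha x^2/4$. Three more applications of Lemma 7.2 give, for all $v\in\mathcal K$,
$$\sum_i(|v_i|+\kappa v_i^2)I_i(R_0v_i)\ge\sum_i\big(g_i(v_i)+\kappa\bar g_i(v_i)\big)\ge\frac{\alpha R_0}4\|v\|^2-3C_0\sqrt N. \tag{7.10}$$

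Suppose $R=\|\tilde M-M^*\|_F\ge R_0$, and take $v=\mathcal A(\tilde M-M^*)/R\in\mathcal K$. Then $\|v\|^2\ge24/25$ and $z_i(\tilde M)-z_i(M^*)=\operatorname{sign}(v_i)I_i(Rv_i)$. The left side of (7.10) is therefore at most $\mathcal D(\tilde M)+\mathcal D(M^*)\le6C_0\sqrt N$. The right side is at least $6.6\,C_0\sqrt N$, a contradiction. ∎

## 8 PROOFS OF THE LOWER BOUNDS

We identify $d\times d$ matrices with vectors in $\mathbb R^{d^2}$ and write $\chi=\chi_f(B)$. Condition (6.7) implies $d\le p\le d^2$ for large $d$.

### 8.1 The Hard Instance

Take parameters $q\to0$ and $0\le\eta\to0$, with $qd\to\infty$. Put $\gamma=\sqrt{1-\eta^2}$ and $\beta=B\sqrt{q/3}$. Draw the following independently:

- a matrix $u=xy^\top/d$, where $x,y$ are independent and uniform on $\{\pm1\}^d$;
- a vector $t\in\mathbb R^p$ with i.i.d. entries, each equal to $0$ with probability $1-q$ and otherwise uniform on $[-\sqrt{3/q},\sqrt{3/q}]$;
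- a standard Gaussian matrix $G\in\mathbb R^{p\times d^2}$.

Define
$$Y=G(I-uu^\top)+(\gamma t+\eta Gu)u^\top,\qquad \mathcal A=Y/\sqrt p,\qquad M^*=(\beta\sqrt p/\gamma)\,u. \tag{8.11}$$
For large $d$, $B\sqrt{p/d}\le\|M^*\|_F\le B\sqrt p$. When $\eta$ is very small, the signal shifts a fraction $q$ of the observations by up to $B$ and has almost no effect on the others.

**LEMMA 8.1.** *With probability $1-o(1)$, $\mathcal A$ is admissible.*

*Proof.* We have $\mathbb Et_i^2=1$ and $\operatorname{Var}(\|t\|^2/p)\le3/(pq)\to0$. Thus $\|Yu\|$ and $\|Gu\|$ are both $(1+o(1))\sqrt p$ with probability $1-o(1)$.

Choose an orthogonal matrix $O$, depending only on $(u,t,Gu)$, that maps $Yu$ to a positive multiple of $Gu$. Given $(u,t,Gu)$, the law of $G(I-uu^\top)$ is invariant under left rotations. Hence $G'=OG(I-uu^\top)+Guu^\top$ is standard Gaussian, and
$$\|OY-G'\|=\big|\,\|Yu\|-\|Gu\|\,\big|=o(\sqrt p).$$
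Since $p/d\to\infty$, the operator $G'/\sqrt p$ has rank-$6r$ isometry constant $o(1)$ with probability $1-o(1)$ (Candès & Plan, 2011, Theorem 2.3). This proves the RIP.

Viewed as a $d\times d$ matrix, row $i$ of $Y$ has operator norm at most $\|G_i\|+|(Gu)_i|+\sqrt{3/q}$. With probability $1-o(1)$, this is at most $(2+o(1))\sqrt d$ for all $i$. ∎

We record two further facts. First, let $u'$ be an independent copy of $u$, and put $\omega=\langle u,u'\rangle$. Then $d\omega$ is a product of two independent normalized Rademacher sums. Comparison with Gaussian moments gives
$$\mathbb Ee^{d|\omega|/2}\le3,\qquad 0\le\mathbb E\omega^k\le(k/d)^k\quad(k\ge1). \tag{8.12}$$

Second, let $H_j$ be the orthonormal Hermite polynomials. Mehler's formula states that, for $|c|<1$,
$$\Gamma_c(s,s'):=\sum_{j\ge0}c^jH_j(s)H_j(s')=\frac1{\sqrt{1-c^2}}\exp\Big(\frac{2css'-c^2(s^2+s'^2)}{2(1-c^2)}\Big).$$
For vectors $s,s'\in\mathbb R^k$, the inequality $\|s\|^2+\|s'\|^2\ge2|\langle s,s'\rangle|$ yields
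$$\prod_{i\le k}\Gamma_c(s_i,s_i')\le(1-c^2)^{-k/2}\,e^{|c\langle s,s'\rangle|}. \tag{8.13}$$
For a scalar $s$ and $0<\|w\|<1$, the density of $N(sw,I-ww^\top)$ relative to $N(0,I)$ is $y\mapsto\Gamma_{\|w\|}(s,\langle y,w\rangle/\|w\|)$. By Hermite orthogonality, the inner product of two such densities in $L^2(N(0,I))$ is
$$\Gamma_{\langle w,w'\rangle}(s,s'). \tag{8.14}$$
This identity also holds when $w$ or $w'$ is zero.

### 8.2 Proof of Theorem 6.2

We show that the queries remain almost orthogonal to both $u$ and $t$. To do so, we stop the likelihood ratio as soon as either overlap becomes large, and use its second moment to show that stopping is unlikely.

**Step 1: parameters.** Choose $\Lambda\to\infty$ so slowly that $\Lambda^2T\sqrt{p\chi}=o(d)$. Set
$$q=\Lambda\sqrt T/d,\qquad S=\Lambda\sqrt{Tp\chi},\qquad \eta=1/(pBd).$$
Since $d\le p\le d^2$, we have $\Lambda^2T=o(\sqrt d)$ and
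$$qS\to0,\qquad pq\le S,\qquad pq^2\chi\to0,\qquad S+T\log d=o(d),\qquad qT\log d\to0. \tag{8.15}$$
Also $\log(1/\eta)=O(\log d)$.

The observations are $b=\beta t+(\beta\eta/\gamma)Gu+\epsilon$. Bounded variation gives $\|f-f(\cdot-x)\|_1\le C|x|$. Replacing $b$ by $\beta t+\epsilon$ therefore changes the joint law of $(u,t,Y,b)$ by at most $CpB\eta=o(1)$ in total variation. We make this replacement. Then $b$ and $Y$ are independent given $\theta=(u,t)$. We also condition on the internal randomness of the method.

**Step 2: normal form.** Let $\mathcal X\subset\mathbb R^{d^2}$ and $\mathcal Z\subset\mathbb R^p$ be the spans of the forward and adjoint queries made so far. Write $P_{\mathcal X}$ and $P_{\mathcal X}^\perp$ for the projections onto $\mathcal X$ and its complement, and similarly for $\mathcal Z$.

The method knows $YP_{\mathcal X}$ and $P_{\mathcal Z}Y$. We may thus assume that a forward query is a unit vector $X\perp\mathcal X$, with answer $y=P_{\mathcal Z}^\perp YX$. Likewise, an adjoint query is a unit vector $z\perp\mathcal Z$, with answer $P_{\mathcal X}^\perp Y^\top z$.

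We add a last forward query so that $\hat M\in\mathcal X$. We also follow every forward query immediately by the adjoint query $z=y/\|y\|$. There are now at most $T+1$ queries of each kind. Moreover,
$$P_{\mathcal Z}^\perp YP_{\mathcal X}=\begin{cases}yX^\top&\text{just after a forward query }X\text{ with answer }y,\\0&\text{at all other times.}\end{cases} \tag{8.16}$$

**Step 3: laws of the answers.** Fix $b$. As a reference law take $Y=G$, with expectation $\mathbb E_0$. Under this law each answer, given the past, is standard Gaussian on $\mathcal Z^\perp$ or $\mathcal X^\perp$.

Now fix $\theta$, and let $\tilde u=(\gamma u,\eta)\in\mathbb R^{d^2+1}$, a unit vector. The matrix $Y$ has the law of the first $d^2$ columns of a standard Gaussian matrix $\tilde Y$ conditioned on $\tilde Y\tilde u=t$. Each answer adds linear constraints that are determined by the past. Given the past, the unobserved block $Y^\circ=P_{\mathcal Z}^\perp\tilde YP_{\mathcal X}^\perp$ is therefore standard Gaussian conditioned on $Y^\circ\bar u=\bar t$, where
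$$\varrho^2=1-\gamma^2\|P_{\mathcal X}u\|^2,\qquad \bar u=P_{\mathcal X}^\perp\tilde u/\varrho,\qquad \bar t=P_{\mathcal Z}^\perp(t-\gamma YP_{\mathcal X}u)/\varrho.$$
The next answer has one of two laws.

- For a forward query $X$, it is $N(a\bar t,(1-a^2)I)$ on $\mathcal Z^\perp$, where $a=\gamma\langle X,u\rangle/\varrho$.
- For an adjoint query $z$, it is $N(sw,I-ww^\top)$ on $\mathcal X^\perp$, where $s=\langle z,\bar t\rangle$ and $w=\gamma P_{\mathcal X}^\perp u/\varrho$.

Here $a^2\le\|w\|^2=1-\eta^2/\varrho^2\le1-\eta^2$.

**Step 4: stopping.** We *stop* $\theta$ just before an answer is given if, with the pending query included in its span,
$$\|P_{\mathcal X}u\|^2>q\quad\text{or}\quad\|P_{\mathcal Z}t\|^2>S,$$
or if an earlier forward answer had norm greater than $6\sqrt p$.

Let $Q_\theta$ be the law of the transcript in which the answers follow the laws of Step 3 until $\theta$ is stopped, and the reference law afterwards. Let $\ell_\theta$ be its density relative to the reference law. The probability of stopping is the same under $Q_\theta$ as under the true law.

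Before stopping, $\varrho^2\ge1/2$. By (8.16), we have $\bar t=P_{\mathcal Z}^\perp t/\varrho$ at a forward query. At an adjoint query, $\varrho s=\langle z,t\rangle-\gamma\langle X,u\rangle\|y\|$, where the second term is present only just after a forward query. Summing over the queries answered before stopping gives
$$\sum a^2\le2q,\qquad \sum s^2\le4(S+36pq)\le CS. \tag{8.17}$$

**Step 5: the second moment.** Take two parameters $\theta,\theta'$. Let $\omega=\langle u,u'\rangle$ and $J=\#\{i:t_it_i'\ne0\}$, so that $|\langle t,t'\rangle|\le3J/q$. We claim that, for large $d$,
$$\mathbb E_0[\ell_\theta\ell_{\theta'}]\le F:=2\exp(d|\omega|/4+12J). \tag{8.18}$$

Call the conditional $\mathbb E_0$-expectation of the product of the two one-step densities the *factor* of that step. The running product of the densities, divided by the running product of the factors, is a martingale with mean one. It therefore suffices to bound the product of all factors by $F$ on every transcript. Once either parameter is stopped, the factors equal $1$. Consider the earlier steps.

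For a forward step, apply (8.14) in each coordinate and then (8.13), with $c=aa'$. We have $|\langle\bar t,\bar t'\rangle|\le2(|\langle t,t'\rangle|+S)$, and (8.17) gives $\sum|aa'|\le2q$. The product of the forward factors is thus at most
$$\exp\big(4pq^2+4q(|\langle t,t'\rangle|+S)\big)\le\exp(8qS+12J).$$

For an adjoint step, the factor is at most $(1-c^2)^{-1/2}e^{|css'|}$ with $c=\langle w,w'\rangle$. Here
$$|c|\le\min\{2(|\omega|+q),\,1-\eta^2\}.$$
If $|c|\le1/2$, then $(1-c^2)^{-1/2}\le e^{|c|}$. Otherwise $(1-c^2)^{-1/2}\le\eta^{-1}\le e^{2|c|\log(1/\eta)}$. By (8.17), the product of the adjoint factors is at most
$$\exp\big(C(S+T\log d)(|\omega|+q)\big).$$
Together with (8.15), these bounds prove (8.18).

**Step 6: stopping is unlikely.** Draw $b$, and then draw $\theta,\theta'$ independently from the posterior given $b$. Then $u,u'$ are independent draws from their prior, and are independent of $(t,t')$. The triples $(b_i,t_i,t_i')$ are i.i.d., with
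$$\mathbb P(t_it_i'\ne0)=\int\frac{q^2f_B^2}{(1-q)f+qf_B}\le2q^2\chi.$$
So $J$ is binomial with mean $\mu\le2pq^2\chi=o(1)$. It follows that $\mathbb Ee^{12J}\le C$ and $\mathbb E[J^2e^{12J}]\le\mathbb Ee^{14J}-1\le C\mu$. Using (8.12), we obtain
$$\mathbb E[\omega^2F]\le C/d^2,\qquad \mathbb E[\langle t,t'\rangle^2F]\le Cp\chi.$$

Let $Q$ be the joint law of $(b,\theta)$ and a transcript drawn from $Q_\theta$. From now on $\mathcal X,\mathcal Z$ denote the final spans. They depend only on $b$ and the transcript, and their projections have squared Frobenius norm at most $T+1$. By Cauchy–Schwarz and (8.18),
$$\mathbb E_Q\|P_{\mathcal X}u\|^2=\mathbb E_b\mathbb E_0\big\langle P_{\mathcal X},\,\mathbb E_{\theta|b}[\ell_\theta uu^\top]\big\rangle\le\sqrt{(T+1)\,\mathbb E[\omega^2F]}\le Cq/\Lambda.$$
In the same way,
$$\mathbb E_Q\|P_{\mathcal Z}t\|^2\le\sqrt{(T+1)\,\mathbb E[\langle t,t'\rangle^2F]}\le CS/\Lambda.$$
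The spans only grow. By Markov's inequality, the first two causes of stopping have probability $O(1/\Lambda)$.

Before stopping, the conditional mean of a forward answer has norm $|a|\,\|\bar t\|\le2\sqrt q\,\|t\|\le2\sqrt{3p}$, and its covariance is at most $I$. The third cause of stopping therefore has probability at most $(T+1)e^{-p/2}$.

Hence, with probability $1-o(1)$, $\theta$ is never stopped. In that case $\hat M\in\mathcal X$ and $\|P_{\mathcal X}u\|^2\le q$, so
$$\|\hat M-M^*\|_F\ge\sqrt{1-q}\,\|M^*\|_F.$$
Undo the replacement made in Step 1, intersect with the event of Lemma 8.1, and average over $(\mathcal A,M^*)$. This gives a fixed admissible instance with the stated property. ∎

### 8.3 Proof of Theorem 6.5

Take $B=p$ and
$$f(x)=0.99f_0(x)+0.01B^{-1}f_0(x/B),\qquad f_0(x)=e^{-|x|}\big(\tau\mathbf 1\{x<0\}+(1-\tau)\mathbf 1\{x\ge0\}\big).$$
Constants in this proof may depend on $\tau$ and $r$. Condition (Q) holds with $\sigma=1$ and constant $\alpha$. Also $f_B(x)\le e^{1-|x|/B}/(2B)\le Cf(x)$, so $\chi\le C$. By Section 8.2, the method has error at least $(1-o(1))\|M^*\|_F$ on the instance (8.11), with probability $1-o(1)$. Since $\|M^*\|_F\ge p$, it remains to show that all minimizers lie within $o(p)$ of $M^*$.

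Condition on $u$ and $w=\mathcal A(u)$. By Lemma 8.1 we may assume $1/2\le\|w\|\le2$ and $\|w\|_\infty\le3\sqrt{d/p}$. Then $\|w\|_1\ge\|w\|^2/\|w\|_\infty\to\infty$.

Consider the cone of matrices $\Delta=au+W$ with $W\perp u$ and $\operatorname{rank}(W)\le r+1$. It contains $M-M^*$ for every $M$ of rank at most $r$. On this cone define
$$\|\Delta\|_\star=|a|\,\|w\|_1+\sqrt p\,\|W\|_F,\qquad \Phi(\Delta)=\sum_i\big(\rho_\tau(\epsilon_i-\langle A_i,\Delta\rangle)-\rho_\tau(\epsilon_i)\big).$$
Conditionally, the rows are independent and $\langle A_i,\Delta\rangle\sim N(aw_i,\|W\|_F^2/p)$. Hence $\sum_i\mathbb E|\langle A_i,\Delta\rangle|\ge\|\Delta\|_\star/3$. By (Q),
$$\mathbb E[\rho_\tau(\epsilon_i-x)-\rho_\tau(\epsilon_i)]=\int_0^x(\mathbb P(\epsilon_i\le y)-\tau)\,dy\ge\alpha(|x|-1).$$
Thus $\mathbb E\Phi(\Delta)\ge\alpha p$ when $\|\Delta\|_\star=6p$. Symmetrization and contraction give
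$$\mathbb E\sup_{\|\Delta\|_\star=6p}|\Phi-\mathbb E\Phi|\le Cp\big(\|w\|/\|w\|_1+\sqrt{d/p}\big)=o(p).$$

With probability $1-o(1)$, we therefore have $\Phi\ge\alpha p/2$ whenever $\|\Delta\|_\star=6p$. Convexity along rays then gives $\Phi(\Delta)\ge\alpha\|\Delta\|_\star/12$ whenever $\|\Delta\|_\star\ge6p$.

A minimizer of QMF, or of NsQMF with $\delta\le1$, satisfies $\Phi(M_{\rm opt}-M^*)\le p/4$. Consequently $\|M_{\rm opt}-M^*\|_\star\le Cp$, and so $\|M_{\rm opt}-M^*\|_F=o(p)$. Averaging gives a fixed pair $(\mathcal A,b)$. ∎

### 8.4 Proof of Theorem 6.6

Under $P_0$, take $\mathcal A=G/\sqrt p$ and $M^*=0$. Under $P_1$, use (8.11) with $\eta=0$ and $q=\Lambda D/d$, where $\Lambda\to\infty$ so slowly that $pq^2\chi\to0$. Admissibility follows from Lemma 8.1 and its proof. Define
$$\varphi_j(x)=\frac{\mathbb E[H_j(t_1)f(x-\beta t_1)]}{f(x)},\qquad c_j=\int\varphi_j^2f.$$

Let $I$ be a multi-index with $|I|=j$. The Hermite generating function shows that a row $Y_i$ satisfies $\mathbb E[H_I(Y_i)\mid u,t]=\sqrt{j!/I!}\,u^IH_j(t_i)$. Also $\sum_{|I|=j}(j!/I!)u^Iu'^I=\omega^j$.

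Expand $\Psi$ in Hermite polynomials of $Y$, with coefficients depending on $b$. By the two identities above, the squared norm of the functional $\Psi\mapsto\mathbb E_1\Psi$ on the stated subspace of $L^2(P_0)$ is
$$V=\sum_{k\le D}C_k\,\mathbb E\omega^k,\qquad\text{where }\sum_kC_kx^k=\Big(\sum_jc_jx^j\Big)^p.$$
By (8.12), $\mathbb E\omega^k\le q^k$ for $k\le D$. Hence $V\le(\sum_jc_jq^j)^p$.

We have $c_0=1+q^2(\chi-1)$. For $j\ge1$, split $\varphi_j$ according to whether $t_1=0$. If $t^\circ$ is uniform on $[-\sqrt{3/q},\sqrt{3/q}]$, Cauchy–Schwarz gives
$$\big(\mathbb E[H_j(t^\circ)f(x-\beta t^\circ)]\big)^2\le f_B(x)\,\mathbb E[H_j(t^\circ)^2f(x-\beta t^\circ)].$$
It follows that
$$\sum_{j\ge1}c_jq^j\le2\big(\Gamma_q(0,0)-1\big)+2q^2\chi\max_{s^2\le3/q}\Gamma_q(s,s)\le Cq^2\chi.$$
Thus $V\le\exp(Cpq^2\chi)=1+o(1)$. The functional $\mathbb E_1-\mathbb E_0$ has squared norm $V-1$, which proves the theorem. ∎

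## 9 CONCLUDING REMARKS

In this paper, we determine what restricted isometry guarantees for quantile matrix estimation. For flat measurements and noise satisfying (Q), it gives the Gaussian-noise error at nearly linear sample size. For power-law noise with infinite variance, fast first-order methods lose a polynomial factor in the worst case when $p=d^\pi$ with $1<\pi<2$. Nesterov's smoothing, held at the level (4.5), is optimal among these methods up to a factor $d^{o(1)}$.

Three questions remain open. Our bounds match for fixed rank, and we do not know the optimal dependence on a growing rank. We do not know whether the bound of $d/\sqrt p$ calls in Theorem 6.5 is tight. Finally, for algorithms that read the measurement matrices directly we have only low-degree evidence, and a reduction from a standard hardness assumption would be stronger.

## References

Aaronson, S., Chen, X., Hazan, E., Kale, S., & Nayak, A. 2018. Online learning of quantum states. *NeurIPS*.

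Bandeira, A., Kunisky, D., & Wein, A. 2020. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Belloni, A., & Chernozhukov, V. 2011. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann Stat*, **39**.

Candès, E., & Plan, Y. 2011. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans Inf Theory*, **57**.

Celentano, M., Montanari, A., & Wu, Y. 2020. The estimation error of general first order methods. *COLT*.

Charisopoulos, V., et al. 2021. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Found Comput Math*, **21**.

Chen, H., & d'Orsi, T. 2022. On the well-spread property and its relation to linear regression. *COLT*; arXiv:2206.08092.

Chen, Y. 2015. Incoherence-optimal matrix completion. *IEEE Trans Inf Theory*, **61**.

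Diakonikolas, I., Kane, D., & Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., & Tiegel, S. 2021. Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*; arXiv:2111.02966.

Jain, P., Meka, R., & Dhillon, I. 2010. Guaranteed rank minimization via singular value projection. *NeurIPS*.

Jia, H., & Vijayaraghavan, A. 2026. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. 2024. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Kunisky, D., Wein, A., & Bandeira, A. 2019. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

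Li, X., Zhu, Z., So, A. M.-C., & Vidal, R. 2020. Nonconvex robust low-rank matrix recovery. *SIAM J Optim*, **30**.

Liu, P., Liu, Y., Zhu, R., Kong, L., Jiang, B., & Niu, D. 2023. Optimal smooth approximation for quantile matrix factorization. *SDM*.

Liu, Y.-K. 2011. Universal low-rank matrix recovery from Pauli measurements. *NeurIPS*; arXiv:1103.2816.

Mao, C., & Wein, A. 2021. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math Program*, **103**.

Rousseeuw, P., & Hubert, M. 1999. Regression depth. *J Am Stat Assoc*, **94**.

Rudelson, M., & Vershynin, R. 2008. On sparse reconstruction from Fourier and Gaussian measurements. *Comm Pure Appl Math*, **61**.

Shen, Y., Li, J., Cai, J.-F., & Xia, D. 2023. Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

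Simchowitz, M., El Alaoui, A., & Recht, B. 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Sun, Q., Zhou, W.-X., & Fan, J. 2020. Adaptive Huber regression. *J Am Stat Assoc*, **115**.

Tong, T., Ma, C., & Chi, Y. 2021. Low-rank matrix recovery with scaled subgradient methods: fast and robust convergence without the condition number. *IEEE Trans Signal Process*, **69**.

Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found Comput Math*, **12**.

Tu, S., et al. 2016. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
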